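# Undamped proximal gradient algorithms with generic stepsizes avoid saddle points of generic polyhedral composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider minimizing $f+g$, where $f$ is a nonconvex $C^3$ function with $L$-Lipschitz gradient and $g$ is polyhedral and convex. Known saddle avoidance theorems for the proximal gradient method damp or perturb the iteration, because the proximal operator can erase the randomness of the starting point. We study the unmodified iteration with *generic stepsizes*: they have densities, they eventually stop reacting to the iterates, and they either converge to a positive limit or stay in a compact subset of $(0,2/L]$. The NPG rule of Hoai and Thai, without its optional growth cap, is of this k̲ind when its parameters are drawn from arbitrarily short intervals.

We prove a rigidity theorem. Almost surely, the iterates can converge to a nondegenerate saddle point with simple spectrum only if its *linear* stable subspace contains an iterated projection of the starting point. Hence, for every starting point and almost every separable quadratic perturbation of $f$, the limit of a convergent run is almost surely a strict local minimizer. Linear perturbations do not suffice: for a polynomial on a box in $\mathbb R^8$, open sets of starting points and linear perturbations lead to a saddle point for all stepsizes in a given interval. For quadratic $f$ with generic data we also obtain results for deterministic stepsize rules.

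**Keywords** proximal gradient method · saddle points · adaptive stepsize · generic properties · indefinite quadratic programming

**Mathematics Subject Classification (2020)** 90C26 · 90C20 · 65K05

## 1 Introduction

### 1.1 Problem description and motivation

We study the composite problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x)\tag{P}$$

under the following standing hypothesis.

**Assumption 1** *(A1) $g$ is a proper polyhedral convex function.*

*(A2) $f$ is $C^3$ on an open set $\Omega\supset\operatorname{dom}g$, and $\|\nabla^2f\|\le L$ on $\operatorname{dom}g$.*

Linear constraints and $\ell_1$ penalties satisfy (A1). Starting from $x^0\in\operatorname{dom}g$, the proximal gradient (PG) method computes

$$x^{k+1}=\operatorname{Prox}_{t_kg}\big(x^k-t_k\nabla f(x^k)\big),\qquad t_k>0.\tag{1.1}$$

Hoai and Thai [10] introduced the explicit stepsize rules NPG2 and NPG-quad for nonconvex instances of (P). They proved that cluster points are stationary, and they reported good local minima in experiments with box constrained quadratic and fractional programs. This raises the question of whether the limit is in fact a local minimizer.

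Without constraints, the usual argument is that a random starting point misses the stable manifold of every saddle point. It breaks down for (1.1). One projection can send an open set of starting points to a single vertex, and no randomness is left when the iterates leave that vertex.

*Related works:* Lee et al. [14] proved saddle avoidance for gradient descent with a constant stepsize. Muşat and Boumal extended it to a stabilized line search [16] and to varying stepsizes [17]. These results require preimages of null sets under the iteration to be null.

Nouiehed, Lee and Razaviyayn [18] showed that projected gradient descent can converge to a saddle point with positive probability. Strict complementarity fails in their example, and almost every linear perturbation restores it [8, 20]. Davis and Drusvyatskiy [6] proved that, for weakly convex semialgebraic problems and almost every linear perturbation, randomly initialized proximal methods converge only to local minimizers. Their iteration is *damped*: it moves only part of the way to the proximal point.

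Other results add noise to the update [3, 7, 19] or use a different, partly randomized algorithm [22]. Random stepsizes are used for unconstrained coordinate descent in [5]. We know of no generic convergence theorem of this type for (1.1) itself, even with a constant stepsize.

### 1.2 Contributions

1. We identify the obstruction to saddle avoidance for generic stepsizes, defined in Assumption 2. Suppose the iterates converge to a nondegenerate saddle point whose reduced Hessian has distinct eigenvalues. Then almost surely its linear stable subspace contains a point obtained from $x^0$ by projections onto affine hulls of faces (Theorem 3.1).

2. For every $x^0$ and almost every perturbation $\sum_i(\frac12a_ix_i^2+b_ix_i)$, the obstruction is absent. If the perturbed objective has bounded sublevel sets, a linesearch-free NPG rule with random parameters converges almost surely and R-linearly to a strict local minimizer (Theorem 3.2).

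3. The coefficients $a_i$ cannot be omitted (Theorem 4.1). In particular, the generic convergence theorem of [6] is false without damping, even for arbitrarily small constant stepsizes.

4. For quadratic $f$ with generic data, we treat all closed-form deterministic rules whose stepsizes stay away from zero. They can converge to a saddle point only in finitely many steps or on a two-dimensional face (Theorem 5.2). We exclude both exceptions for constant stepsizes, for backtracking, and for uncapped NPG2 and NPG-quad with almost every choice of two parameters (Theorem 5.3).

The link to [10] is its observation that the NPG stepsize is reset only finitely often. Example 3.1 shows that Theorem 3.1 fails without a property of this kind. All our results are asymptotic and give no iteration bound.

### 1.3 Structure of the paper

Section 2 collects facts about polyhedral functions. Section 3 proves the main theorems, and Section 4 gives the counterexample. Section 5 treats quadratic $f$, and Section 6 concludes.

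## 2 Preliminaries

The domain of $g$ is partitioned into finitely many relatively open polyhedra, called *cells*. On a cell $C$, the function $g$ is affine and $\partial g$ is a constant polyhedron $D_C$.

Let $V_C$ be the linear space parallel to $C$, and fix $s_C\in D_C$. Then $\operatorname{aff}D_C=s_C+V_C^\perp$. For $\bar x\in C$ and small $h$,

$$g(\bar x+h)=g(\bar x)+\sup_{s\in D_C}\langle s,h\rangle.\tag{2.1}$$

Let $\Pi_C$ and $P_C$ be the orthogonal projections onto $\operatorname{aff}C$ and $V_C$. The reduced gradient and Hessian are

$$G_C(x)=P_C(\nabla f(x)+s_C),\qquad H_C(x)=P_C\nabla^2f(x)|_{V_C}.$$

**Definition 2.1** A point $\bar x\in C$ is *stationary* if $-\nabla f(\bar x)\in D_C$. It satisfies *strict complementarity* if $-\nabla f(\bar x)\in\operatorname{ri}D_C$. Such a point is called

- a *saddle point* if $H_C(\bar x)$ has a negative eigenvalue;
- *nondegenerate* if $H_C(\bar x)$ is invertible;
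- *simple* if the eigenvalues of $H_C(\bar x)$ are nonzero and distinct.

An eigenvector with a negative eigenvalue is called *unstable*.

Nondegenerate stationary points are isolated within their cells, so there are countably many. Part (ii) of the next lemma is the classical identification property [4].

**Lemma 2.1** *(i) If $x^{k+1}\in C$, then $x^{k+1}=\Pi_C\big(x^k-t_k(\nabla f(x^k)+s_C)\big)$.*

*(ii) If $\inf t_k>0$ and $x^k\to\bar x\in C$, then $\bar x$ is stationary. Under strict complementarity, $x^k\in C$ and $x^{k+1}=x^k-t_kG_C(x^k)$ for all large $k$.*

*(iii) A nondegenerate stationary point is a saddle point or a strict local minimizer.*

*Proof* The vector $s^k=(x^k-x^{k+1})/t_k-\nabla f(x^k)$ lies in $\partial g(x^{k+1})$. Since $D_C\subset s_C+V_C^\perp$, this gives (i).

In (ii) we have $s^k\to-\nabla f(\bar x)$. By (2.1), for large $k$ the vector $s^k$ maximizes $\langle\cdot,x^{k+1}-\bar x\rangle$ over $D_C$. Hence $\bar x$ is stationary. Under strict complementarity, $s^k\in\operatorname{ri}D_C$ eventually. The linear function is then constant on $D_C$, so $x^{k+1}-\bar x\in V_C$ and $x^{k+1}\in C$. Now apply (i).

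For (iii), formula (2.1) gives a $\delta>0$ with

$$F(\bar x+h)-F(\bar x)\ge\delta\|h-P_Ch\|+\tfrac12\langle h,\nabla^2f(\bar x)h\rangle+o(\|h\|^2).$$

If $H_C(\bar x)$ is positive definite, the right side is positive for small $h\ne0$. ∎

We also use the following consequence of Rademacher's theorem.

**Lemma 2.2** ([9, Section 3.1]) *A locally Lipschitz function on an open subset of $\mathbb R^k$ is differentiable, with derivative zero, at almost every point of its zero set.*

## 3 The proximal gradient algorithm with generic stepsizes

**Assumption 2** *There are independent random vectors $\omega_0,\omega_1,\dots$ such that $t_k$ is a measurable function of $\omega_0,\dots,\omega_k$, and the following hold.*

*(S1) For every $k$, the vector $(t_0,\dots,t_k)$ has a density.*

*(S2) There are measurable maps $\psi_k$ such that, almost surely, $t_k=\psi_k(t_{k-1},\omega_k)$ for all large $k$.*

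*(S3) Almost surely, $\inf t_k>0$, and either $t_k$ converges or $\limsup t_k\le2/L$.*

Independent stepsizes with densities on a fixed compact subinterval of $(0,2/L]$ satisfy Assumption 2. So does the following adaptive rule.

**Algorithm 3.1 (NPG with random parameters)**

**Step 0.** Fix $0<\underline c<\bar c<c_0<2$ and a summable positive sequence $\{\bar\gamma_k\}$. Draw $t_0>0$, $c_{1,k}\in[\underline c,\bar c]$ and $\gamma_k\in[0,\bar\gamma_k]$ independently, each with a density. Compute $x^1$ by (1.1) and set $k=1$.

**Step 1.** Put $d=x^k-x^{k-1}$. If $d=0$, set $\ell_k=0$. Otherwise use one of the two estimates

$$\text{(I)}\ \ \ell_k=\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|}{\|d\|},\qquad
\text{(II)}\ \ \ell_k=\frac{2\big(f(x^k)-f(x^{k-1})-\langle\nabla f(x^{k-1}),d\rangle\big)}{\|d\|^2}.$$

**If** $t_{k-1}\ell_k>c_0$, **then** reset $t_k=c_{1,k}/\ell_k$, **else** set $t_k=(1+\gamma_k)t_{k-1}$.

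**Step 2.** Compute $x^{k+1}$ by (1.1), increase $k$ by one and return to Step 1.

**Remark 3.1** With deterministic $t_0,\gamma_k$ and $c_{1,k}=c_1$, option (I) with $c_0<1$ is NPG2. Option (II) is NPG-quad when $f$ is quadratic. We omit the additional cap on $\gamma_k$, which is optional by [10, Remark 4.1]. For general $f$, estimate (II) is the one used in [12, 21]. The densities may be supported on arbitrarily short intervals.

**Lemma 3.1** *Algorithm 3.1 makes finitely many resets and satisfies Assumption 2.*

*Proof* The first part follows [10]. Since $\ell_k\le L$, we have $t_k\ge\min\{t_0,\underline c/L\}$. A reset multiplies the stepsize by less than $\bar c/c_0<1$. All other steps together multiply it by at most $\prod(1+\bar\gamma_k)<\infty$. So there are finitely many resets, and $t_k$ has a positive limit.

This proves (S2) and (S3) with $\omega_0=t_0$ and $\omega_k=(c_{1,k},\gamma_k)$. Given the past, $t_k$ is a nonconstant affine function of $c_{1,k}$ or of $\gamma_k$. This gives (S1). ∎

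Let $C_k$ be the cell of $x^k$. Define the *shadow sequence* by

$$z^0=x^0,\qquad z^{k+1}=\Pi_{C_{k+1}}z^k.$$

It lies in the countable set $\mathcal Z$ of images of $x^0$ under finite compositions of the maps $\Pi_C$. This set does not depend on $f$.

We regard the stepsizes as controls and track the rank of the map from controls to states, as is customary in control theory [11]. For a finite sequence $\sigma=(C^1,\dots,C^k)$ of cells, let $X_\sigma(\tau_0,\dots,\tau_{k-1})$ be the last term of

$$X_0=x^0,\qquad X_{j+1}=\Pi_{C^{j+1}}\big(X_j-\tau_j(\nabla f(X_j)+s_{C^{j+1}})\big).\tag{3.1}$$

This is a $C^2$ map on the open set where all $X_j$ lie in $\Omega$. By Lemma 2.1(i), $x^k=X_\sigma(t_0,\dots,t_{k-1})$ for $\sigma=(C_1,\dots,C_k)$. For this $\sigma$, put

$$T_k=\operatorname{range}DX_\sigma(t_0,\dots,t_{k-1})\subset V_{C_k}.$$

There are countably many sequences $\sigma$. Thus, if a Lebesgue null set of stepsizes is attached to each $\sigma$, then under (S1) the actual stepsizes almost surely avoid all of them. We use this in each of the next three lemmas.

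**Lemma 3.2** *Assume (S1), and let $\alpha:\mathbb R^n\to\mathbb R$ be affine. Almost surely, for every $k$, $\alpha(x^k)=0$ implies $\alpha(z^k)=0$.*

*Proof* We use induction on $k$, simultaneously for the countable family of functions $\alpha\circ\Pi_{C^m}\circ\dots\circ\Pi_{C^1}$, $m\ge0$. The case $k=0$ is trivial.

Let $\alpha'$ belong to this family. In (3.1), $\alpha'(X_{k+1})$ is affine in $\tau_k$, so it vanishes identically in $\tau_k$ or has at most one root. By Fubini's theorem, almost surely $\alpha'(x^{k+1})=0$ occurs only in the first case. Setting $\tau_k=0$ then gives $\alpha'(\Pi_{C_{k+1}}x^k)=0$. The induction hypothesis for $\alpha'\circ\Pi_{C_{k+1}}$ yields $\alpha'(z^{k+1})=0$. ∎

The next lemma is the key step. It says that the directions which the stepsizes can influence eventually form a fixed eigenspace sum, and that the iterates are confined to it.

**Lemma 3.3** *Assume (S1) and $\inf t_k>0$ almost surely. Let $\bar x\in C$ be a simple stationary point. Almost surely on the event $x^k\to\bar x$, there is a subspace $T$ spanned by eigenvectors of $H_C(\bar x)$ such that*

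$$T_k=T\quad\text{and}\quad x^k-\bar x\in T\qquad\text{for all large }k.$$

*Proof* Write $G_k=G_C(x^k)$ and $H_k=H_C(x^k)$. For large $k$ we have $C_k=C_{k+1}=C$. Differentiating (3.1) gives

$$T_{k+1}=(I-t_kH_k)T_k+\mathbb RG_k.\tag{3.2}$$

The number $m_k(\tau)=\dim\big((I-\tau H_k)T_k+\mathbb RG_k\big)$ is the rank of a matrix that is polynomial in $\tau$. It is therefore maximal for all but finitely many $\tau$. Almost surely,

$$\dim T_{k+1}=\max_{\tau\in\mathbb R}m_k(\tau)\ge m_k(0)\ge\dim T_k.$$

So $\dim T_k$ is eventually constant, and from then on $m_k(\tau)\le\dim T_k$ for every real $\tau$. For small $|\tau|$, the operator $I-\tau H_k$ is invertible, which forces $G_k\in(I-\tau H_k)T_k$. Expanding $(I-\tau H_k)^{-1}G_k$ in powers of $\tau$, we obtain

$$H_k^jG_k\in T_k\qquad\text{for all }j\ge0.\tag{3.3}$$

Near $\bar x$, the operator $H_C(x)$ has distinct eigenvalues and a $C^1$ orthonormal basis of eigenvectors $v_i(x)$. Define

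$$\varphi_i(x)=\langle v_i(x),G_C(x)\rangle,\qquad J_k=\{i:\varphi_i(x^k)\ne0\}.$$

By (3.3) and the Vandermonde determinant,

$$\operatorname{span}\{v_i(x^k):i\in J_k\}\subset T_k.\tag{3.4}$$

Now apply Lemma 2.2 to the functions $\varphi_i\circ X_\sigma$. Almost surely, $T_k$ is orthogonal to $\nabla\varphi_i(x^k)$ for every $i\notin J_k$, where gradients are taken in $\operatorname{aff}C$.

Since $G_C(\bar x)=0$, we have $\nabla\varphi_i(\bar x)=\lambda_iv_i(\bar x)$, where $\lambda_i\ne0$ is the corresponding eigenvalue. The vectors $\nabla\varphi_i(x^k)$ are thus linearly independent for large $k$. It follows that $\dim T_k\le|J_k|$, so equality holds in (3.4).

Therefore $T_k$ is invariant under $H_k$ and contains $G_k$. By (3.2) and equality of dimensions, $T_{k+1}=T_k$. Call this subspace $T$. Passing to the limit shows that it is invariant under $H_C(\bar x)$. All later steps $-t_jG_j$ lie in $T$, and summing them gives $\bar x-x^k\in T$. ∎

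The first half of the following proof is the standard cone argument for stable manifolds; compare [17].

**Lemma 3.4** *Let Assumption 2 hold. Let $\bar x\in C$ be a saddle point and $v$ an unstable unit eigenvector. Almost surely on the event $x^k\to\bar x$, we have $v\notin T_k$ for all large $k$.*

*Proof* Put $H=H_C(\bar x)$. If $t_k\to t^*$, let $E$ be spanned by the eigenvectors whose eigenvalues satisfy $|1-t^*\lambda|>1$. Otherwise let $E$ be spanned by the unstable eigenvectors. In both cases $v\in E$. Let $E'$ be the orthogonal complement of $E$ in $V_C$.

By (S3), there is a rational $\varepsilon>0$ such that for all large $j$,

$$t_j\le\frac1\varepsilon,\qquad\|(I-t_jH)e\|\ge(1+6\varepsilon)\|e\|,\qquad\|(I-t_jH)e'\|\le(1+\varepsilon)\|e'\|\tag{3.5}$$

for all $e\in E$ and $e'\in E'$. There are countably many pairs $(E,\varepsilon)$, so we may fix one. Choose a closed ball $N\subset C$ about $\bar x$ on which $\|H_C(x)-H\|\le\varepsilon^2$.

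Suppose two points of $N$ differ by $e+e'$ with $\|e\|\ge\|e'\|$. Apply $x\mapsto x-t_jG_C(x)$ to both, with $t_j$ satisfying (3.5). The nonlinear part changes their difference by at most $2\varepsilon\|e\|$. The new components therefore satisfy

$$\|e_+\|\ge(1+4\varepsilon)\|e\|,\qquad\|e'_+\|\le(1+3\varepsilon)\|e\|\le\|e_+\|.\tag{3.6}$$

Fix $k$, and fix values of $t_k$ and $(\omega_j)_{j>k}$. They determine the sequence $\hat t_k=t_k$, $\hat t_j=\psi_j(\hat t_{j-1},\omega_j)$. If all its terms satisfy (3.5), let $W$ be the closed set of points of $N$ that stay in $N$ under the successive maps $x\mapsto x-\hat t_jG_C(x)$. Otherwise let $W=\emptyset$. By (S2), on the event under consideration, $x^k\in W$ once $k$ is large.

By (3.6), any two points of $W$ differ by $e+e'$ with $\|e\|\le\|e'\|$. Consequently

$$\operatorname{dist}(x+hv,W)\ge|h|/\sqrt2\qquad(x\in W,\ h\in\mathbb R).$$

Suppose $X_\sigma(\tau)\in W$ and $v\in\operatorname{range}DX_\sigma(\tau)$. Then the locally Lipschitz function $\operatorname{dist}(X_\sigma(\cdot),W)$ vanishes at $\tau$ but does not have derivative zero there. By Lemma 2.2, these $\tau\in\mathbb R^k$ form a null set.

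The two conditions on $\tau$ are jointly measurable in $\tau$, $t_k$ and $(\omega_j)_{j>k}$. The vector $(t_0,\dots,t_k)$ has a density and is independent of $(\omega_j)_{j>k}$. By Fubini's theorem, the event $\{x^k\in W,\ v\in T_k\}$ has probability zero. A union over $k$ finishes the proof. ∎

**Theorem 3.1 (rigidity)** *Let Assumptions 1 and 2 hold, let $x^0\in\operatorname{dom}g$ be arbitrary, and let $\bar x$ be a simple saddle point. Almost surely on the event $x^k\to\bar x$,*

$$\langle v,x^k-\bar x\rangle=\langle v,z^k-\bar x\rangle=0$$

*for every unstable eigenvector $v$ and all large $k$.*

*Proof* By Lemma 3.4, the subspace $T$ of Lemma 3.3 does not contain $v$. It is spanned by eigenvectors and the eigenvalues are distinct, so $v\perp T$. This gives the first equality. The second follows from Lemma 3.2 with $\alpha(x)=\langle v,x-\bar x\rangle$. ∎

**Remark 3.2** If $g=0$, then $z^k=x^0$. So a simple saddle point can attract the iterates with positive probability only if $x^0-\bar x$ lies in its linear stable subspace, however far $x^0$ is from $\bar x$. For a box, each coordinate of $z^k$ is a bound or the corresponding coordinate of $x^0$.

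**Example 3.1** Condition (S2) cannot be dropped. Take $f(p,u)=\frac12p^2-\frac12u^2+up^2$ on $[-0.1,0.1]^2$. The origin is a simple saddle point with $v=(0,1)$. An interior step sends $p$ to $(1-t-2tu)p$, and it sends $r=u/p^2$ to

$$\Phi(r,u,t)=\frac{(1+t)r-t}{(1-t-2tu)^2}.$$

At $(\frac25,0,\frac12)$ we have $\Phi=\frac25$ and $\partial_t\Phi=-\frac45$. So for some small $\eta>0$, the equation $\Phi=\frac25$ has a continuous solution $t(r,u)$ near $\frac12$ on $|r-\frac25|\le\eta$, $|u|\le\eta$.

Use this stepsize plus sufficiently small independent uniform noise. Start with $|r-\frac25|<\eta$ and small $p\ne0$. Then $r$ stays within $\eta$ of $\frac25$, and $p$ is roughly halved at each step. Conditions (S1) and (S3) hold and $x^k\to0$, although $\langle v,x^0\rangle\ne0$.

For $a,b\in\mathbb R^n$, let $(\mathrm P_{a,b})$ be problem (P) with $f$ replaced by

$$f_{a,b}(x)=f(x)+\sum_{i=1}^n\big(\tfrac12a_ix_i^2+b_ix_i\big).$$

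When we discuss this problem, $F$, $H_C$ and $L$ refer to $f_{a,b}$.

**Lemma 3.5** *For almost every $(a,b)$, each stationary point $\bar x\in C$ of $(\mathrm P_{a,b})$ is simple. Moreover, no eigenvector of $H_C(\bar x)$ is orthogonal to $z-\bar x$ for any $z\in\mathcal Z\cap\operatorname{aff}C$.*

*Proof* By countability, we may fix a cell $C$, of dimension $d$, and a point $z$ of the nonempty set $\mathcal Z\cap\operatorname{aff}C$. Consider

$$\Psi(a,x,s)=\big(a,\,-\nabla f(x)-\operatorname{diag}(a)x-s\big),\qquad(a,x,s)\in\mathbb R^n\times C\times D_C.$$

A point $x\in C$ is stationary for $(\mathrm P_{a,b})$ exactly when $(a,b)=\Psi(a,x,s)$ for some $s$. The map $\Psi$ is locally Lipschitz and its domain has dimension $2n$, so it sends null sets to null sets. It suffices to show that the triples violating the conclusion form a null set.

The triples with $s\notin\operatorname{ri}D_C$ form a null set. This settles the case $d=0$. For $d\ge1$, put $e=z-x$ and $H=H_C(x)$. The remaining conclusions hold if

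$$q_x(a)=\det H\cdot\det(e,He,\dots,H^{d-1}e)\ne0.$$

Here $H=H_0(x)+D(a)$, where $H_0$ does not depend on $a$ and $D(a)=\sum_ia_ip_ip_i^T$. The vectors $p_i$ are the columns of $P_C$, and they span $V_C$.

There is an $a^*$ for which $D(a^*)$ has $d$ distinct positive eigenvalues. To construct it, choose $d$ independent vectors $p_i$ and add the terms $a_i^*p_ip_i^T$ one at a time, each with a sufficiently small positive weight. Each term creates one new small eigenvalue and keeps the earlier ones distinct.

For almost every $x\in C$, the vector $e$ is orthogonal to no eigenvector of $D(a^*)$. For such $x$, the polynomial $R\mapsto q_x(Ra^*)$ has the nonzero leading coefficient

$$\det D(a^*)\cdot\det\big(e,D(a^*)e,\dots,D(a^*)^{d-1}e\big).$$

Hence $q_x(a)\ne0$ for almost every $a$. Fubini's theorem completes the proof. ∎

**Theorem 3.2 (convergence to local minimizers)** *Let Assumption 1 hold and let $x^0\in\operatorname{dom}g$. For almost every $(a,b)\in\mathbb R^{2n}$, the following statements hold for the PG method applied to $(\mathrm P_{a,b})$.*

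*(i) Under Assumption 2, almost surely the limit of $\{x^k\}$, if it exists, is a strict local minimizer.*

*(ii) Suppose $F$ has bounded sublevel sets. Then almost surely $\{x^k\}$ converges R-linearly to a strict local minimizer, for each of these stepsize choices:*

- *Algorithm 3.1 with option (II);*
- *Algorithm 3.1 with option (I) and $c_0<1$, provided the derivative of $f_{a,b}$ along each segment of $\operatorname{dom}g$ is quasiconvex, as in [10, Assumption 3];*
- *independent stepsizes with densities on a fixed compact subinterval of $(0,2/L)$.*

*Proof* (i) Take $(a,b)$ as in Lemma 3.5. There are countably many saddle points. By Theorem 3.1 and Lemma 3.5, each is the limit with probability zero. Now apply Lemma 2.1(ii) and (iii).

(ii) Put $d^k=x^{k+1}-x^k$ and $R_k=f_{a,b}(x^{k+1})-f_{a,b}(x^k)-\langle\nabla f_{a,b}(x^k),d^k\rangle$. Convexity of $g$ gives

$$F(x^{k+1})\le F(x^k)-\|d^k\|^2/t_k+R_k.$$

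After the last reset, option (II) gives $R_k\le c_0\|d^k\|^2/(2t_k)$. For option (I), quasiconvexity gives $R_k\le\ell_{k+1}\|d^k\|^2\le c_0\|d^k\|^2/t_k$, as in [10, Lemma 4.3]. In the third case $R_k\le L\|d^k\|^2/2$. So in every case there is a $\mu>0$ with

$$F(x^{k+1})\le F(x^k)-\mu\|d^k\|^2\qquad\text{for all large }k.\tag{3.7}$$

The sequence is therefore bounded, $d^k\to0$, and all cluster points are stationary. The cluster points form a connected countable set, hence a single point $\bar x$. By (i), it is almost surely a strict local minimizer.

Let $C$ be the cell of $\bar x$. Then $H_C(\bar x)$ is positive definite, and $d^k=-t_kG_C(x^k)$ for large $k$. So $\|d^k\|^2$, $F(x^k)-F(\bar x)$ and $\|x^k-\bar x\|^2$ are eventually within constant factors of each other. Inequality (3.7) gives the linear rate. ∎

## 4 Linear perturbations are not sufficient

For the damped method, a random starting point and a generic linear term suffice [6]. We now show that this fails for (1.1), with or without random stepsizes.

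**Theorem 4.1** *There are a polynomial $f$ on $\mathbb R^8$, a box $\mathcal B$ and a number $\bar t\in(0,1/L)$ with the following property. For every $t\in(0,\bar t]$ there are nonempty open sets $U\subset\mathcal B$ and $O\subset\mathbb R^8$, with $0$ in the closure of $O$, such that the projected gradient method for*

$$\min_{x\in\mathcal B}f(x)+\langle b,x\rangle$$

*converges to a saddle point whenever $x^0\in U$, $b\in O$ and all $t_k$ lie in $[t,\bar t]$.*

The first projection will set a matrix variable $Z$ to zero. A symmetry of $f$ then confines $Z$ to a subspace that moves with $b$.

*Proof* **The function.** Write $x=(y,\xi)\in\mathbb R\times\mathbb R^7$. Fix a linear isometry $\mathcal E$ from $\mathbb R^{2\times3}$, with the Frobenius norm, onto $\mathbf 1^\perp\subset\mathbb R^7$. Write $\xi=w\mathbf 1/\sqrt7+\mathcal E(Z)$, and write $b=(b_y,b_w,B)$ in the same coordinates. Define

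$$f=-y+\tfrac12(w-y)^2+\tfrac12\langle Z,M(y)Z\rangle+\tfrac\kappa4\|ZZ^T\|_F^2,\qquad\mathcal B=[-1,Y]\times[0,1]^7.$$

Here $M(y)$ is a symmetric $2\times2$ matrix with polynomial entries. To choose it, consider the system

$$\dot y=1-(y-w),\qquad\dot w=y-w,\qquad\dot A=I-M(y)A\tag{4.1}$$

for $\tau\in[0,2]$, with $A\in\mathbb R^{2\times2}$ and zero initial values. We have $y+w=\tau$ and $y-w=(1-e^{-2\tau})/2$. Thus $\dot y\ge\frac12$ and $w(2)\in(\frac34,1)$. Put $Y=y(2)\in(1,\frac54)$.

We claim that $M$ can be chosen so that

$$M(Y)=-I,\qquad\det A(2)<0,\qquad\sigma_{\min}(A(2))>4.\tag{4.2}$$

First allow $M$ to be piecewise constant. For a positive definite $S$, using $M=-h^{-1}\log S$ for a time $h$ changes $A$ into $SA+O(h)$. Let $M=0$ outside such short pulses.

At time 1 we have $A=I$. Apply three pulses whose product is

$$\begin{pmatrix}1&-3\\-3&10\end{pmatrix}\begin{pmatrix}1&1\\1&2\end{pmatrix}\begin{pmatrix}4&0\\0&1/4\end{pmatrix}=\begin{pmatrix}-8&-5/4\\28&17/4\end{pmatrix}=:\Gamma.$$

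Shortly before time 2, $A$ is close to $\Gamma+I$, whose determinant is $-7/4$. A last pulse with $S$ a large multiple of $I$ gives both inequalities in (4.2). The matrix $A(2)$ depends continuously on $M\in L^1[0,Y]$, and polynomials with $M(Y)=-I$ are dense there. This proves the claim.

Put $\kappa=\max\{800,\,32\|M'(Y)\|\}$. Choose $\bar t<\min\{1/L,1/12\}$ small enough for the Euler approximation below. Given $t$, choose $\delta>0$ sufficiently small. With $\beta=\sigma_{\max}(B)$, set

$$U=(-\tfrac t2,-\tfrac t4)\times(0,\delta)^7,\qquad O=\{b:\|b\|<\delta,\ \sigma_{\min}(B)>\beta/2\}.$$

**The first step.** At $x^0$, each partial derivative of the objective with respect to $\xi_i$ is $-y^0/\sqrt7+O(\delta)$. Hence $\xi^1=0$. Also $y^1=y^0+t_0(1-y^0)+O(\delta)\in[t/3,2\bar t]$.

**The passage to $y=Y$.** Ignore the projection for the moment. Since $Z^1=0$, we have $Z^k=-A_kB$, where $A_1=0$ and

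$$A_{k+1}=\big(I-t_k(M(y^k)+\kappa Z^k(Z^k)^T)\big)A_k+t_kI.$$

The triple $(y^k,w^k,A_k)$ follows Euler's scheme for (4.1). The initial error is $O(\bar t)$, and the vector field is perturbed by $O(\delta)$ on bounded sets. Let $K$ be the first index with $y^K\ge Y$. For small $\bar t$ and $\delta$, convergence of Euler's scheme gives

$$w^K\in(\tfrac12,1),\qquad\det A_K<0,\qquad\sigma_{\min}(A_K)>4,\qquad\max_{k\le K}\|Z^k\|=O(\delta).$$

The difference $e_k=y^k-w^k$ satisfies $e_{k+1}=(1-2t_k)e_k+t_k(1+O(\delta))$, so $e_k\ge t/3$. Thus $w^k$ increases, and $w^k\ge t^2/4$ for $2\le k\le K$. It follows that $\xi^k\in(0,1)^7$ for these $k$. The only effect of the projection is therefore to set $y^K=Y$.

**An invariant set.** The point $x^K$ lies in the set $\mathcal S$ defined by

$$y=Y,\quad\tfrac12\le w\le2,\quad Z=-AB\ \text{with}\ \det A<0,\quad2\beta\le\sigma_{\min}(Z)\le\sigma_{\max}(Z)\le2/\sqrt\kappa.$$

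This set is closed, because of the lower bound on $\sigma_{\min}(Z)$. On it, $\|Z\|_F\le0.1$, so $\xi\in(0,1)^7$. The partial derivative of the objective with respect to $y$ is at most $-1+\frac34+\frac18+\delta<0$.

Take a step of size $\tau\le\bar t$ from a point of $\mathcal S$. Then $y$ remains equal to $Y$. Before projection, the new value of $w$ is $(1-\tau)w+\tau(Y-b_w)\in[\frac12,2]$, and

$$Z_+=NZ-\tau B=-(NA+\tau I)B,\qquad N=(1+\tau)I-\tau\kappa ZZ^T\succ0.$$

The singular values of $NZ$ are the images of those of $Z$ under $\phi(s)=s(1+\tau-\tau\kappa s^2)$. This function increases on $[0,2/\sqrt\kappa]$. For small $\delta$,

$$\phi(2\beta)-\tau\beta\ge2\beta,\qquad\phi(2/\sqrt\kappa)+\tau\beta\le2/\sqrt\kappa.$$

So for every $\theta\in[0,1]$, the singular values of $(NA+\theta\tau I)B$ lie in $[2\beta,2/\sqrt\kappa]$. In particular $\det(NA+\theta\tau I)$ never vanishes, and it stays negative. The new point lies in $\mathcal S$, and the projection does not change $\xi$.

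**The limit.** Projected gradient descent for a polynomial on a box, with stepsizes in a compact subset of $(0,1/L)$, converges to a stationary point [1, Section 5]. The limit $\bar x$ lies in $\mathcal S$, so it satisfies strict complementarity.

Put $\bar M=\kappa\bar Z\bar Z^T-I$. Stationarity gives $\bar M\bar Z+B=0$. Since $B$ has rank two, $\bar M\bar A=I$, and therefore $\det\bar M<0$. Choose $u\in\mathbb R^2$ with $u^T\bar Mu<0$, and a unit vector $e\in\mathbb R^3$ with $Be=0$. Then $\bar Ze=0$. Replacing $\bar Z$ by $\bar Z+hue^T$ changes the objective by

$$\tfrac12h^2u^T\bar Mu+O(h^4).$$

Hence $\bar x$ is a saddle point. ∎

**Remark 4.1** Theorem 4.1 applies to NPG2 for any choice of $c_0,c_1,\{\gamma_k\}$ and all sufficiently small $t_0$. Indeed, if $t_0\prod(1+\gamma_k)\le\min\{\bar t,c_0/L\}$, then no reset occurs and all stepsizes lie in $[t_0,\bar t]$.

## 5 Problem (P) with quadratic function $f$

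Let $f(x)=\frac12x^TQx+c^Tx$ with $Q$ symmetric, and fix $g$ and $x^0$. Throughout this section we assume $\inf t_k>0$. The operator $H_C$ is now constant. For each cell on which it has a negative eigenvalue, fix an unstable eigenvector $v_C$.

**Lemma 5.1** *For every $Q$ and almost every $c$, all stationary points are nondegenerate, and each saddle point $\bar x\in C$ has the following properties.*

*(i) $\langle v_C,z-\bar x\rangle\ne0$ for all $z\in\mathcal Z$.*

*(ii) If $x^k\to\bar x$, then $\langle v_C,x^k-\bar x\rangle=0$ for all large $k$.*

*Proof* Consider the affine map $(x,s)\mapsto-Qx-s$ on the $n$-dimensional set $C\times D_C$. If $H_Ch=0$ with $h\ne0$, its linear part annihilates $(h,-Qh)\in V_C\times V_C^\perp$. Its image is then null. In any case, the pairs with $s\notin\operatorname{ri}D_C$, or with $\langle v_C,z-x\rangle=0$ for some $z\in\mathcal Z$, form a null set with a null image. This proves nondegeneracy and (i).

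For (ii), Lemma 2.1 gives $x^{k+1}-\bar x=(I-t_kH_C)(x^k-\bar x)$ for large $k$. Each step multiplies the component along $v_C$ by a factor greater than one, so this component must be zero. ∎

Combining Lemmas 2.1, 3.2 and 5.1 gives a result that needs neither (S2) nor a quadratic perturbation.

**Theorem 5.1** *For every $Q$ and almost every $c$, if the stepsizes satisfy (S1) and $\inf t_k>0$, then almost surely the limit of $\{x^k\}$, if it exists, is a strict local minimizer.*

We turn to deterministic rules. Say that a rule is in *closed form* if it computes each $t_k$ by finitely many arithmetic operations, square roots and comparisons. Its inputs are the entries of $Q$ and $c$ and countably many fixed real constants. Call the rule *rational* if it uses no square roots.

By Lemma 2.1(i), such a rule may use iterates, gradients, function values and trial points. NPG2 and NPG-quad, exactly as stated in [10], are in closed form. So are the rules of [13, 15]. Backtracking and safeguarded Barzilai–Borwein stepsizes [2] are rational.

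**Theorem 5.2** *Fix a closed-form rule. For almost every $(Q,c)$, if $\inf t_k>0$ and $x^k\to\bar x\in C$, then at least one of the following holds:*

- *$\bar x$ is a strict local minimizer;*
- *$x^k=\bar x$ for all large $k$;*
- *$\dim C=2$ and the rule is not rational.*

*Proof* Let $\mathbb F\subset\mathbb R$ be a countable real closed field containing the constants of the rule and the data of $g$ and $x^0$. We may take $\Pi_C$, $s_C$ and an orthonormal basis of $V_C$ over $\mathbb F$. For almost every $(Q,c)$, Lemma 5.1 applies, and the numbers $Q_{ij}$ ($i\le j$) and $c_i$ are algebraically independent over $\mathbb F$. Put $\mathbb K=\mathbb F(Q,c)$.

Suppose $\bar x$ is a saddle point. Put $d=\dim C$ and $H=H_C$, and let $\chi$ be the characteristic polynomial of $H$. After a linear change of variables, the upper triangular entries of $H$ are among the independent generators of $\mathbb K$.

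The Galois group of $\chi$ over $\mathbb K$ is the symmetric group $S_d$. To see this classical fact, note that $(\lambda,R)\mapsto R\operatorname{diag}(\lambda)R^T$ maps the irreducible variety $\mathbb A^d\times SO_d$ dominantly to the symmetric matrices. Permute the $\lambda_i$ together with the columns of $R$, changing one sign if necessary. This gives an automorphism of the function field that fixes $H$. Adjoining the remaining independent generators does not change the group.

Take $k$ large and put $e=x^k-\bar x$. The point $\bar x$ solves a nonsingular linear system over $\mathbb K$. So the coordinates of $e$ lie in a field $\mathbb L$ obtained from $\mathbb K$ by finitely many quadratic extensions. For a rational rule, $\mathbb L=\mathbb K$.

A quadratic extension replaces the Galois group by a subgroup of index at most two. Such a subgroup contains all squares, and every 3-cycle is the square of a 3-cycle. By induction, the Galois group over $\mathbb L$ contains all 3-cycles. Thus $\chi$ is irreducible over $\mathbb L$ if $d\ne2$ or $\mathbb L=\mathbb K$.

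Let $p$ be the monic polynomial of least degree with $p(H)e=0$. It has coefficients in $\mathbb L$ and divides $\chi$. By Lemma 5.1(ii), $e\perp v_C$, so $\deg p<d$. Irreducibility forces $p=1$, that is, $e=0$. ∎

**Theorem 5.3** *For almost every $(Q,c)$, the limit of a convergent run with $\inf t_k>0$ is a strict local minimizer in each of the following cases.*

*(i) The stepsizes belong to a countable set fixed in advance. This includes constant stepsizes and backtracking with fixed constants.*

*(ii) The stepsizes are those of NPG2 or NPG-quad without the optional cap, for any fixed $c_0$ and $\{\gamma_k\}$ and almost every $(t_0,c_1)$.*

*In case (ii), the iterates do converge if $\operatorname{dom}g$ is bounded.*

*Proof* Keep the notation of the previous proof, and suppose $\bar x$ is a saddle point. For a point $x'\in\operatorname{aff}C$ with coordinates in $\mathbb F$,

$$\bar x=\bar x(Q,c)=x'-H^{-1}P_C(Qx'+c+s_C).$$

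(i) Include the admissible stepsizes in $\mathbb F$. Then $\mathbb L=\mathbb K$, so $x^k=\bar x$ for some $k$. With the cells and stepsizes frozen, $x^k$ is a polynomial in $(Q,c)$ over $\mathbb F$. By algebraic independence, $\bar x(Q,c)$ equals this polynomial identically. This is impossible, because $\bar x(\varepsilon I,c)$ is unbounded as $\varepsilon\to0$ for suitable $c$.

(ii) Now let $\mathbb F$ be the real closure of the field generated by $c_0$, the $\gamma_j$ and the data of $g$ and $x^0$. We may assume that $(Q,c,t_0,c_1)$ is algebraically independent over $\mathbb F$. Define

$$\Delta_{Q,c}(x)=\det(e,He,\dots,H^{d-1}e),\qquad e=x-\bar x(Q,c).$$

By Lemma 5.1(ii), $\Delta_{Q,c}(x^k)=0$ for some $k$ with $x^k\in C$.

Let $(Q',c',t_0',c_1')$ be another algebraically independent real tuple, with $Q'\succ I$ and $t_0',c_1'>0$. The two tuples generate isomorphic fields. Each square root used by the rule is taken of a quotient of nonzero sums of squares, which stays positive under every real embedding. The isomorphism therefore extends to a real embedding of a field containing $t_0,\dots,t_{k-1}$.

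The images $\tilde x^j$ and $\tilde t_j$ satisfy (3.1) with the same cells, and $\Delta_{Q',c'}(\tilde x^k)=0$. Since $Q'\succ I$, the image of a reset stepsize has absolute value at most $c_1'$. Hence

$$|\tilde t_j|\le\max\{t_0',c_1'\}\prod_i(1+\gamma_i).$$

Keep $(Q',c')$ fixed, and let $t_0',c_1'\to0$ through algebraically independent values. Then $\tilde x^k\to z^k\in\mathbb F^n$, so $\Delta_{Q',c'}(z^k)=0$. By algebraic independence, this holds identically in $(Q',c')$.

But $H$ can have distinct nonzero eigenvalues, and the choice of the linear term can make $z^k-\bar x$ any vector of $V_C$. The determinant is therefore not identically zero, a contradiction.

Convergence for bounded $\operatorname{dom}g$ follows from (3.7) as in Theorem 3.2. ∎

## 6 Conclusions

For polyhedral $g$, randomness in the stepsizes replaces the randomness that the proximal operator removes from the starting point. If the stepsize eventually stops reacting to the iterates, as in NPG, convergence to a simple saddle point requires an exact linear coincidence. A generic separable quadratic term removes this coincidence, while a generic linear term may not.

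Three questions remain open:

(i) whether Theorem 3.2 holds for nonquadratic $f$ with a constant stepsize;

(ii) whether it holds for secant rules that keep adapting, such as those of [13, 15];

(iii) whether it extends to nonpolyhedral $g$, such as the nuclear norm.
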